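# Path-Independent Extension of Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a subset of a preordered set that has a utility admits a strictly increasing extension exactly when it is gap-safe. The known extension formula combines this function with an arbitrary prior utility. We ask whether the result can be made independent of the way in which the data arrive. If the prior is kept fixed, the answer is positive on every such set. We give an explicit rule that is monotone and nonexpansive in the data and is unaffected by observations confirming its own values. On $\mathbb R^k$, $k\ge2$, four axioms determine this rule for bounded sets of data points in general position. A variant produces continuous extensions in ordered normed spaces and in compact metrizable spaces with a closed preorder. If each output becomes the next prior, then a local, conservative, order-independent rule that is continuous in the data exists if and only if comparability is transitive.

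**Keywords:** Extension of a utility function; Updating; Path independence; Preorder; Gap-safe function

## 1 Introduction

A decision maker who knows the utilities of some alternatives, and has a provisional estimate for all of them, needs a rule that merges the two. Chebotarev [3] determined when the known values extend to a strictly increasing function on a preordered set. He also gave an extension formula that involves an arbitrary bounded utility. It can be read as updating this utility by the data [4].

Data usually arrive gradually, so one would like the outcome not to depend on how they arrive. The formula of [3] fails the simplest test of this kind: an observation that merely confirms the current estimate can change the estimates of other alternatives. To our knowledge, it has not been asked whether this can be avoided.

The question has two forms. In the first, the prior is fixed, and confirming observations must change nothing. Theorem 1 provides such a rule for all extendable data. Proposition 2 and Theorem 2 characterize the rule, and Theorem 3 adapts it to continuous utilities. In the second form, each output replaces the prior, as in Bayesian updating. Theorem 4 determines the preorders on which a local rule can then be order independent. The Pareto order on $\mathbb R^k$, $k\geq 2$, is not among them.

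Our construction borrows an idea from the theory of Lipschitz extensions [1, 8, 13]. This and other connections are discussed in Section 7. All proofs are in Section 9.

## 2 The problem and basic definitions

Let $(X,\succeq)$ be a preordered set, with asymmetric part $\succ$ and symmetric part $\approx$. Points $x,y$ are *comparable* if $x\succeq y$ or $y\succeq x$. A *chain* is a set in which any two distinct points are related by $\succ$. The space $\mathbb R^k$ always carries the Pareto (coordinatewise) order.

A function $f\colon P\to\mathbb R$, $P\subseteq X$, is *weakly increasing* if $p\preceq q$ implies $f(p)\le f(q)$. It is *strictly increasing* if, in addition, $p\prec q$ implies $f(p)<f(q)$. A *utility* is a strictly increasing function on $X$, and a *prior* is a bounded utility. We assume throughout that $X$ has a utility, and hence a prior. We write $f\subseteq h$ if $h$ extends $f$.

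The *contour bounds* of $f$ are
$$f_\uparrow(x)=\sup\{f(p): p\in P,\ p\preceq x\},\qquad f^\downarrow(x)=\inf\{f(p): p\in P,\ p\succeq x\},$$
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The function $f$ is *gap-safe* if it is weakly increasing, $f_\uparrow<+\infty$ and $f^\downarrow>-\infty$ everywhere, and $f_\uparrow(x)<f^\downarrow(x')$ whenever $x\prec x'$. Every strictly increasing function on a finite set is gap-safe.

**Chebotarev's extension theorem [3].** *A function $f$ extends to a utility if and only if it is gap-safe. If $u$ is a utility with $0<u<1$, one such extension is*
$$\max\{f_\uparrow,\ \min\{f^\downarrow,1\}-1\}\,(1-u)+\min\{f^\downarrow,\ \max\{f_\uparrow,0\}+1\}\,u. \tag{1}$$

**Definition 1.** An *updating rule* assigns to every prior $u$ and every gap-safe $f\colon P\to\mathbb R$ (the *data*) a utility $u*f\supseteq f$, which is bounded if $f$ is bounded.

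We consider the following axioms.

- **(C) Conservatism.** If $f\subseteq u$, then $u*f=u$.
- **(L) Locality.** The value $(u*f)(x)$ depends only on $x$, $u(x)$, and the triples $(p,u(p),f(p))$ with $p\in P$ comparable with $x$.
- **(M) Monotonicity.** If $f,g$ have the same domain and $f\le g+c$ for a constant $c\ge0$, then $u*f\le u*g+c$.
- **(R) Retention.** If $0<c\le1$ and $f-cu$ is weakly increasing on $P$, then $u*f-cu$ is weakly increasing on $X$.

Axiom (M) makes the rule both order preserving and nonexpansive in the supremum norm. Axiom (R) says that if the data retain a fraction $c$ of every prior increment, then so does the update. The two forms of path independence are these.

- **(S) Stability.** If $f\subseteq h\subseteq u*f$, then $u*h=u*f$.
- **(O) Order independence.** If $f\subseteq h$ are bounded and gap-safe, then $(u*f)*h=u*h$.

Under (O), successive updating by accumulating data gives the same result however the observations are ordered or grouped. For bounded data, (C) and (O) imply (S).

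Write $\operatorname{med}$ for the median of three numbers. If weak increase sufficed, $\operatorname{med}(f_\uparrow,u,f^\downarrow)$ would satisfy both (S) and (O). The difficulty lies in strictness.

## 3 Rules based on contour bounds

**Example 1.** Let $X=(0,1)$ and $u(x)=x$. With no data, (1) returns $u$. After the confirming observation $f(1/2)=1/2$, it returns $x+1/2$ at every $x>1/2$.

No other formula in the same ingredients removes this defect.

**Proposition 1.** *Suppose that every finite strictly increasing $f$ is assigned an extension to a utility of the form $x\mapsto\Phi(x,f_\uparrow(x),f^\downarrow(x))$. This assignment violates (S), already for finite data, if either*

*(a) $X$ contains an uncountable chain, or*

*(b) $X$ contains a three-element chain and $\Phi$ is continuous in its second argument.*

In particular, (1) is unstable on every set containing a three-element chain.

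## 4 The maximin rule

For $\lambda\in[0,1]$ put
$$\begin{aligned}A_\lambda(x)&=\sup\{f(p)+\lambda(u(x)-u(p)): p\in P,\ p\preceq x\},\\ B_\lambda(x)&=\inf\{f(q)-\lambda(u(q)-u(x)): q\in P,\ q\succeq x\}.\end{aligned}\tag{2}$$
A value at $x$ lies between these bounds exactly when it retains the fraction $\lambda$ of the prior increments between $x$ and the comparable data points. We take the largest feasible fraction, and then the feasible value nearest to the prior:
$$\Lambda(x)=\max\{\lambda\in[0,1]:A_\lambda(x)\le B_\lambda(x)\},\qquad F(x)=\operatorname{med}\big(A_{\Lambda(x)}(x),\,u(x),\,B_{\Lambda(x)}(x)\big).\tag{3}$$
Explicitly,
$$\Lambda(x)=\min\Big\{1,\ \inf\Big\{\frac{f(q)-f(p)}{u(q)-u(p)}: p,q\in P,\ p\preceq x\preceq q,\ p\prec q\Big\}\Big\}.\tag{4}$$
We call $u*f=F$ the *maximin rule*.

**Theorem 1.** *On every preordered set that has a utility, the maximin rule is an updating rule satisfying (C), (L), (M), (R), and (S).*

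For finite data with $\Lambda(x)<1$, the rule interpolates linearly in $u$ along the flattest pair of observations enclosing $x$.

**Example 2.** Let $u$ take the values $0,2,4,6$ at $p\prec p'\prec x\prec q$. Let $f(p)=0$, $f(p')=0.2$, and $f(q)=3$. The flattest pair is $(p,q)$, so $\Lambda(x)=1/2$ and $F(x)=2$. Thus the observation at $p$ matters, although it has no effect on the contour bounds at $x$.

For a utility $G$, let $\sigma_G(x)$ be the largest $\sigma\in[0,1]$ such that $|G(y)-G(x)|\ge\sigma|u(y)-u(x)|$ for all $y\in X$ comparable with $x$. Here $y$ need not be a data point. One extension maximizes this quantity at all points at once.

**Proposition 2.** *Every utility $G\supseteq f$ satisfies $\sigma_G\le\sigma_F=\Lambda$. If $\sigma_G(x)=\sigma_F(x)$, then $|G(x)-u(x)|\ge|F(x)-u(x)|$, with equality only if $G(x)=F(x)$.*

With two or more criteria, the rule also has an axiomatic characterization. Stability is not among its hypotheses.

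**Theorem 2.** *Let an updating rule on $\mathbb R^k$, $k\ge2$, satisfy (C), (L), (M), and (R). If $P$ is bounded and no two points of $P\cup\{x\}$ agree in any coordinate, then $(u*f)(x)$ is given by (3).*

## 5 Extension of continuous functions

Formulas (1) and (3) can produce discontinuous functions from continuous data. To avoid this, we let nearly comparable points influence each other.

**Definition 2.** A *gauge* is a map $\rho\colon X\times X\to[0,+\infty]$ such that $\rho(x,z)\le\rho(x,y)+\rho(y,z)$, and $\rho(x,y)=0$ whenever $y\preceq x$. A function $G\colon X\to\mathbb R$ is *$\rho$-continuous* if for all $x$ and $\varepsilon>0$ there is $\delta>0$ such that
$$\rho(x,y)<\delta\Rightarrow G(y)<G(x)+\varepsilon,\qquad \rho(y,x)<\delta\Rightarrow G(y)>G(x)-\varepsilon .$$

Such a function is weakly increasing. In analogy with Hüsseinov [7], put
$$m(x)=\inf_{\delta>0}\sup\{f(p):\rho(x,p)<\delta\},\qquad M(x)=\sup_{\delta>0}\inf\{f(p):\rho(p,x)<\delta\}.$$
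The *discrete gauge* equals $0$ if $y\preceq x$ and $+\infty$ otherwise. For it, $m=f_\uparrow$ and $M=f^\downarrow$, and every weakly increasing function is $\rho$-continuous.

**Theorem 3.** *Let $\rho$ be a gauge and $u$ a $\rho$-continuous prior. A function $f\colon P\to\mathbb R$ extends to a $\rho$-continuous utility if and only if*
$$m<+\infty,\qquad M>-\infty,\qquad m\le M,\qquad m(x)<M(x')\ \text{ whenever }x\prec x'.\tag{5}$$
*For bounded $f$ satisfying (5), bounded $\rho$-continuous utilities $u*f\supseteq f$ can be chosen so that (C), (M), and (S) hold. For arbitrary $f$ satisfying (5), $\rho$-continuous utilities $u*f\supseteq f$ can be chosen so that (C), (S), and the case $c=0$ of (M) hold.*

In the following two settings, this is a theorem about ordinary continuity.

**Corollary 1.** *(a) Let $X$ be a normed space in which $x\succeq y$ means $x-y\in K$ for a closed convex cone $K$. For the gauge $\rho(x,y)=\operatorname{dist}(x-y,K)$, the $\rho$-continuous functions are the continuous weakly increasing ones. Thus, given a continuous prior, Theorem 3 covers continuous extension from arbitrary subsets of $X$.*

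*(b) Let $X$ be a compact metrizable space whose preorder is closed in $X\times X$. Then continuous priors exist. For each of them, the continuous strictly increasing functions on closed subsets can be extended to continuous utilities so that (C), (M), and (S) hold.*

The last condition in (5) cannot be replaced by gap-safety.

**Example 3.** In $\mathbb R^2$, let $P=\{\pm(-n,1/n):n\ge1\}$ and $f(p)=p_2$. The second coordinate is a continuous weakly increasing extension, so $m\le M$.

For $x\prec x'$ we have $f_\uparrow(x)\le x_2\le x_2'\le f^\downarrow(x')$. Suppose that all four numbers equal $c$. If $c\ne0$, both bounds are attained at the same point $p$, giving $p\preceq x\prec x'\preceq p$. If $c=0$, only finitely many points of $P$ lie below $x$, all with negative values. Both cases are impossible, so $f$ is gap-safe.

Yet $m=M=0$ on the horizontal axis, so no continuous utility extends $f$.

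## 6 Sequential updating

Suppose now that each output becomes the next prior. Call a rule *continuous in one observation* if $t\mapsto(u*\{p\mapsto t\})(x)$ is continuous for all $u,p,x$. This follows from (M).

**Theorem 4.** *The following statements are equivalent:*

*(i) some updating rule on $X$ satisfies (C), (L), (O) and is continuous in one observation;*

*(ii) some updating rule on $X$ satisfies (C), (L), (M), and (O);*

*(iii) comparability is transitive, that is, $X$ is a union of mutually incomparable, completely preordered sets.*

Thus two incomparable alternatives with a common upper or lower bound already exclude such a rule. For the Pareto order, a much weaker locality axiom suffices:

- **(L′)** The value $(u*f)(x)$ depends only on $x$, $f$, and the restriction of $u$ to $P\cup\{x\}$.

**Proposition 3.** *No updating rule on $\mathbb R^k$, $k\ge2$, satisfies (C), (L′), (M), and (O).*

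## 7 Connections to related work

The topological theory of monotone extension goes back to Nachbin [11]; see Minguzzi [10] for preorders. Evren and Hüsseinov [6] obtain continuous strictly increasing extensions from compact sets. Hüsseinov [7], as quoted in [3], treats closed sets by combining an inequality $m\le M$ with the gap condition. He assumes order-separability, which the Pareto order on $\mathbb R^2$ lacks, and Example 3 shows that the two conditions do not suffice there. The construction of continuous extensions was also posed as a problem in [2]. Order-preserving Lipschitz extensions are studied by Ok [12].

These results concern the extension of a single function. In particular, the existence of an extension in Corollary 1(b) is covered by [6]. Theorem 3 adds a stable and monotone choice of extensions for all domains and data simultaneously.

The bounds (2) are one-sided analogues of the McShane–Whitney extensions. Choosing the constant at each point so that the two bounds meet underlies Oberman's explicit Lipschitz extension [13]. It also underlies the representation formula of Chambolle, Lindgren, and Monneau [1] for the Hölder infinity Laplacian. Lemma 2 below is an asymmetric counterpart of the reason that formula solves their equation.

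On finite graphs, Kyng, Rao, Sachdeva, and Spielman [8] call this constant the pressure of a vertex. They show that lexicographically minimal extensions are monotone and nonexpansive in the data. Stability of extension schemes in metric spaces was studied by Le Gruyer and Archer [9]. All these works control slopes from above. Here slopes are controlled from below, and strict increase must survive at points where the best lower bound $\Lambda$ is zero.

Axiom (O) is an analogue of Csiszár's transitivity axiom for projection rules [5].

## 8 Conclusion

With a fixed prior, stability requires nothing beyond gap-safety, and it is compatible with continuity. With a changing prior, local order-independent updating is confined to unions of complete preorders.

We leave open (1) whether Proposition 3 holds without (L′), and (2) which other rules satisfy the axioms of Theorem 2 when the data points are unbounded or not in general position.

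## 9 Proofs

*Proof of Proposition 1.* Fix $p$, and let $F_a$ be the extension of $\{p\mapsto a\}$. Let $p\prec x\prec y$ and $a'=F_a(x)$, so that $a'>a$. The data $\{p\mapsto a,\,x\mapsto a'\}$ and $\{p\mapsto a'\}$ have the same contour bounds at $y$. Hence (S) would give
$$F_a(y)=F_{a'}(y).\tag{6}$$

(a) A utility embeds the chain in $\mathbb R$, so we can choose $p$ in the chain with uncountably many chain points $x$ above it. To each such $x$ assign the nonempty interval $(a',F_{a'}(x))$, where $a'=F_0(x)$. For $x\prec y$, (6) gives $F_{a'}(x)<F_0(y)$. The intervals are therefore pairwise disjoint, which is impossible.

(b) Put $a_0=0$ and $a_{n+1}=F_{a_n}(x)$. This sequence increases, and $a_n<F_{a_n}(y)=F_0(y)$ by (6). By continuity, its limit $a$ satisfies $F_a(x)=a$. This contradicts $p\prec x$. ∎

Theorems 1 and 3 will follow from one construction. Let $\rho$ be a gauge and $u$ a prior such that
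$$u(y)-u(x)\le\rho(x,y)\quad\text{for all }x,y.\tag{7}$$
Put $\omega=\sup u-\inf u$. Call $f$ *admissible* if it satisfies (5) and, for every $x$, is bounded above on $\{p:\rho(x,p)<\infty\}$ and below on $\{p:\rho(p,x)<\infty\}$.

For $0<\lambda\le1$ define
$$D_\lambda(x,y)=\lambda(u(y)-u(x))+\rho(x,y)/\lambda .$$
This function vanishes on the diagonal and satisfies the triangle inequality. By (7), it is nonincreasing in $\lambda$, and
$$u(y)-u(x)\le D_\lambda(x,y)\le2\rho(x,y)/\lambda.\tag{8}$$
For admissible $f$, put $A_0=m$, $B_0=M$, and, for $\lambda>0$,
$$A_\lambda(x)=\sup_{p\in P}\big(f(p)-D_\lambda(x,p)\big),\qquad B_\lambda(x)=\inf_{p\in P}\big(f(p)+D_\lambda(p,x)\big).$$
For the discrete gauge, (7) is automatic, admissible means gap-safe, and these are the bounds (2). When $D_\lambda(x,y)$ is finite, the triangle inequality gives
$$A_\lambda(y)\le A_\lambda(x)+D_\lambda(x,y),\qquad B_\lambda(y)\le B_\lambda(x)+D_\lambda(x,y).\tag{9}$$

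**Lemma 1.** *For every $x$, the map $\lambda\mapsto A_\lambda(x)$ from $[0,1]$ to $[-\infty,+\infty)$ is continuous and nondecreasing. The map $\lambda\mapsto B_\lambda(x)$ from $[0,1]$ to $(-\infty,+\infty]$ is continuous and nonincreasing.*

*Proof.* We treat $A$; the case of $B$ is symmetric. If no $p\in P$ has $\rho(x,p)<\infty$, then $A_\lambda(x)\equiv-\infty$. Otherwise $C=\sup\{f(p):\rho(x,p)<\infty\}$ is finite. The function
$$(\lambda,\kappa)\mapsto\sup_p\big(f(p)-\lambda(u(p)-u(x))-\kappa\rho(x,p)\big)$$
is then finite and convex on $\mathbb R\times(0,\infty)$, and hence continuous. This gives continuity on $(0,1]$. Monotonicity there follows from that of $D_\lambda$.

With $m_\delta=\sup\{f(p):\rho(x,p)<\delta\}$, we have
$$m_\delta-\lambda\omega-\delta/\lambda\le A_\lambda(x)\le\max\{m_\delta,\ C-\delta/\lambda\}+\lambda\omega .$$
On the left, let $\delta\to0$ and then $\lambda\to0$. On the right, take the limits in the opposite order. We obtain $A_\lambda(x)\to m(x)$ as $\lambda\to0$. ∎

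Since $A_0\le B_0$, Lemma 1 shows that (3) defines $\Lambda(x)$ and a real number $F(x)$. It also shows that
$$A_{\Lambda(x)}(x)\le F(x)\le B_{\Lambda(x)}(x),\quad\text{with equalities if }\Lambda(x)<1.\tag{10}$$

**Lemma 2.** *If $\lambda=\max\{\Lambda(x),\Lambda(y)\}>0$, then $F(y)\le F(x)+D_\lambda(x,y)$.*

*Proof.* We may assume that $D=D_\lambda(x,y)$ is finite. If $\Lambda(y)\le\Lambda(x)$ and $\Lambda(y)<1$, then by (9) and (10),
$$F(y)=A_{\Lambda(y)}(y)\le A_\lambda(y)\le A_\lambda(x)+D\le F(x)+D.$$
If $\Lambda(x)<\Lambda(y)$, then
$$F(y)\le B_\lambda(y)\le B_\lambda(x)+D\le B_{\Lambda(x)}(x)+D=F(x)+D.$$
In the remaining case $\Lambda(x)=\Lambda(y)=1$. Each of $A_1,u,B_1$ satisfies the required inequality by (8) and (9), and hence so does their median. ∎

**Lemma 3.** *For admissible $f$, the function $F$ is a $\rho$-continuous utility extending $f$, and it is bounded if $f$ is. Every $h$ with $f\subseteq h\subseteq F$ is admissible. The assignment $f\mapsto F$ satisfies (C), (M), and (S).*

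*Proof.* *Extension.* For $p\in P$ and every $\lambda$ we have $A_\lambda(p)\ge f(p)\ge B_\lambda(p)$. By (10), $F(p)=f(p)$.

*Continuity.* Fix $x$ and $\varepsilon>0$. If $\Lambda(x)>0$, put $\mu=\Lambda(x)$. Otherwise use Lemma 1 and (10) to choose $\mu\in(0,1]$ with $A_\mu(x)<F(x)+\varepsilon$ and $B_\mu(x)>F(x)-\varepsilon$.

Let $\rho(x,y)<\infty$. If $\max\{\Lambda(x),\Lambda(y)\}\ge\mu$, Lemma 2 gives $F(y)\le F(x)+D_\mu(x,y)$. If not, then $\Lambda(x)=0$ and $\Lambda(y)<\mu$, so
$$F(y)\le A_\mu(y)\le A_\mu(x)+D_\mu(x,y).$$
In both cases $F(y)\le F(x)+\varepsilon+2\rho(x,y)/\mu$. Symmetrically, $F(y)\ge F(x)-\varepsilon-2\rho(y,x)/\mu$. Thus $F$ is $\rho$-continuous and, in particular, weakly increasing.

*Strictness.* Let $x\prec x'$ and $\lambda=\max\{\Lambda(x),\Lambda(x')\}$. If $\lambda>0$, then Lemma 2 and $\rho(x',x)=0$ give
$$F(x')-F(x)\ge\lambda\,(u(x')-u(x)),\tag{11}$$
and the right side is positive. If $\lambda=0$, then $F(x)=m(x)<M(x')=F(x')$, so (11) holds in this case too.

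*Admissibility.* We have $\min\{u,B_1\}\le F\le\max\{u,A_1\}$. Hence $F$ is bounded if $f$ is. If $\rho(x,y)<\infty$, then
$$A_1(y)\le\sup\{f(p):\rho(x,p)<\infty\}+\omega,$$
and there is a symmetric bound for $B_1$. So every restriction of $F$ has the boundedness required for admissibility. By $\rho$-continuity, the functions $m,M$ of such a restriction satisfy $m\le F\le M$, which implies (5).

*(C).* If $f\subseteq u$, then $A_1\le u\le B_1$ by (8), so $F=u$.

*(M).* Let $f\le g+c$, and indicate the data by superscripts. Then $A^f_\lambda\le A^g_\lambda+c$ and $B^f_\lambda\le B^g_\lambda+c$ for all $\lambda$. At a fixed point put $\lambda=\Lambda^f$ and $\mu=\Lambda^g$. There are three cases.

- If $\lambda\le\mu$ and $\lambda<1$, then $F^f=A^f_\lambda\le A^g_\mu+c\le F^g+c$.
- If $\mu<\lambda$, then $F^f\le B^f_\lambda\le B^g_\mu+c=F^g+c$.
- If $\lambda=\mu=1$, the inequality follows by comparing the medians, since $c\geq0$.

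*(S).* Let $f\subseteq h\subseteq F$. Fix $x$ and put $\lambda=\Lambda^f(x)$. Adding data can only raise $A$ and lower $B$, so $\Lambda^h(x)\le\lambda$. On the other hand,
$$A^h_\lambda(x)\le F(x)\le B^h_\lambda(x).$$
For $\lambda>0$ this follows from Lemma 2, and for $\lambda=0$ from the $\rho$-continuity of $F$. Hence $\Lambda^h(x)=\lambda$. Now $F(x)$ is the point of $[A^f_\lambda(x),B^f_\lambda(x)]$ nearest to $u(x)$, and it lies in the subinterval $[A^h_\lambda(x),B^h_\lambda(x)]$. It is therefore also the nearest point of this subinterval. ∎

*Proof of Theorem 1.* Apply Lemma 3 to the discrete gauge. Axiom (L) is clear from (2). If $f-cu$ is weakly increasing, then $\Lambda\ge c$ by (4), and (11) gives (R). ∎

In particular, any strictly increasing function on a finite set extends to a prior. We use this below to prescribe values of priors.

*Proof of Proposition 2.* With $\sigma=\sigma_G(x)$ we have $A_\sigma(x)\le G(x)\le B_\sigma(x)$, so $\sigma\le\Lambda(x)$. By (11), $\sigma_F(x)\ge\Lambda(x)$. If $\sigma=\Lambda(x)$, then $G(x)$ lies in the interval whose unique point nearest to $u(x)$ is $F(x)$. ∎

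*Proof of Theorem 2.* Assume $x\notin P$. By (L), we may delete the data incomparable with $x$. Then $P=P^-\cup P^+$, where $P^-$ lies below $x$ and $P^+$ above it. Put $\lambda=\Lambda(x)$ and $t=F(x)$.

We show that $(u*f)(x)\le t$. The opposite inequality follows by changing the signs of all arguments and values, which preserves the axioms and the maximin rule. If $\lambda=0$, then $t=f^\downarrow(x)$ and the claim is clear. Let $\lambda>0$.

Consider a point $z=x+(s,0,\dots,0)$ with $s>0$. No point of $P^+$ is $\preceq z$, since such a point would share its second coordinate with $x$. For $0<\varepsilon<1$ define
$$u_\varepsilon(w)=\begin{cases}\min\{u(w),\ u(x)+\varepsilon(u(w)-u(x))\},&w\preceq z,\\ u(w),&\text{otherwise.}\end{cases}$$
This is a prior, because we have applied a strictly increasing transformation that raises no value, on a downward closed set. It equals $u$ on $P\cup\{x\}$, and $u_\varepsilon(z)\to u(x)$ as $\varepsilon\to0$. Let $g$ be the restriction of $f$ to $P^-\cup\{r\in P^+:r\succeq z\}$. By (L),
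$$(u*f)(x)=(u_\varepsilon*f)(x)<(u_\varepsilon*f)(z)=(u_\varepsilon*g)(z).\tag{12}$$

*Case 1: $t<B_\lambda(x)$.* Then $\lambda=1$ and $c=t-u(x)\ge0$. Since $A_1(x)\le t$, we have $f\le u+c$ on $P^-$. As $P$ is bounded, we can take $s$ so large that the domain of $g$ is $P^-$. By (M) and (C), the right side of (12) is at most $u_\varepsilon(z)+c$, which tends to $t$.

*Case 2: $t=B_\lambda(x)$.* Take $q\in P^+$ and $s=q_1-x_1>0$. Then $z\preceq q$, and any point between $z$ and $q$ has first coordinate $q_1$. So the only points of the domain of $g$ that are $\preceq q$ are $q$ and the points of $P^-$. On this domain define
$$g'(r)=\sup\{g(p)+\lambda(u(r)-u(p)):p\preceq r\}.$$
Then $g\le g'\le g+\omega$, and $g'-\lambda u$ is weakly increasing. Since $\lambda>0$, these two facts make $g'$ gap-safe. By (4), $g'(q)=f(q)$. Now (M) and (R) give
$$(u_\varepsilon*g)(z)\le(u_\varepsilon*g')(z)\le f(q)-\lambda(u(q)-u_\varepsilon(z)).$$
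Combine this with (12), let $\varepsilon\to0$, and take the infimum over $q$. We obtain $(u*f)(x)\le B_\lambda(x)=t$. ∎

*Proof of Theorem 3.* A $\rho$-continuous utility $G\supseteq f$ satisfies $m\le G\le M$, so (5) is necessary.

For the converse, replace $\rho(x,y)$ by the gauge $\rho(x,y)+\max\{u(y)-u(x),0\}$, which satisfies (7). Since $u$ is $\rho$-continuous, this changes neither $m$, nor $M$, nor the class of $\rho$-continuous functions. Bounded functions satisfying (5) are admissible, so Lemma 3 settles the bounded case.

For arbitrary $f$, adjoin to $X$ a new least point $\bot$ and a new greatest point $\top$. Extend $\rho$ by the discrete gauge on pairs involving a new point; the triangle inequality is preserved. Let $\varphi\colon[-\infty,+\infty]\to[0,1]$ be an increasing homeomorphism. Extend $\varphi\circ u$ and $\varphi\circ f$ by the values $0$ at $\bot$ and $1$ at $\top$.

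The new prior is $\rho$-continuous. The functions $m,M$ of the new data equal $\varphi\circ m$ and $\varphi\circ M$ on $X$; both equal $0$ at $\bot$ and $1$ at $\top$. Hence the new data satisfy (5), and the bounded case applies. The resulting extension is strictly increasing, so it maps $X$ into $(0,1)$. Composing it with $\varphi^{-1}$ gives $u*f$. Properties (C), (S), and (M) with $c=0$ carry over. ∎

*Proof of Corollary 1.* (a) Since $\rho(x,y)\le\|x-y\|$, every $\rho$-continuous function is continuous. Conversely, $\rho(x,y)<\delta$ implies $y\preceq x+e$ for some $e$ with $\|e\|<\delta$. Likewise, $\rho(y,x)<\delta$ implies $y\succeq x-e$ for such an $e$. So every continuous weakly increasing function is $\rho$-continuous.

(b) We use the following separation theorem ([11]; for preorders, [10]). In a compact space with a closed preorder, if $y\not\preceq x$, then some continuous weakly increasing $g\colon X\to[0,1]$ has $g(y)>g(x)$.

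As $X\times X$ is second countable, a sequence $(g_n)$ of such functions serves all these pairs. Then $\sum2^{-n}g_n$ is a continuous prior, and
$$\rho(x,y)=\sum_n2^{-n}\max\{g_n(y)-g_n(x),0\}$$
is a continuous gauge vanishing exactly when $y\preceq x$. In particular, $\rho$-continuous functions are continuous.

Let $f$ be continuous on a closed set $P$. As $\delta\to0$, the compact sets $\{p\in P:\rho(x,p)\le\delta\}$ decrease to $\{p\in P:p\preceq x\}$. Hence $m=f_\uparrow$, and likewise $M=f^\downarrow$. Both bounds are attained when finite. Taking $P=X$ shows that every continuous prior is $\rho$-continuous. For strictly increasing $f$, attainment gives (5). Theorem 3 now applies. ∎

*Proof of Theorem 4.* The implication (ii)⇒(i) is immediate.

(i)⇒(iii). If (iii) fails, two incomparable points $p,q$ have a common strict upper or lower bound $y$. By symmetry, let $p,q\prec y$.

For $r<c$, let $\phi(c,t,r)$ be the value at $q$ of $w*\{y\mapsto t\}$, where $w$ is any prior with $w(y)=c$ and $w(q)=r$. By (L), this is well defined. It is continuous in $t$, and $\phi(c,t,r)<t$.

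Fix $s\in\mathbb R$. Let $\gamma_s(t)$ be the value at $y$ of $u*\{p\mapsto t\}$, where $u$ is any prior with $u(p)=s-1$ and $u(y)=s$. Then $\gamma_s$ is well defined and continuous, $\gamma_s(s-1)=s$, and $\gamma_s(s)>s$. We claim that
$$\phi(c,s,r)=r\quad\text{whenever } r<s<c<\gamma_s(s).\tag{13}$$

Choose $t<s$ with $\gamma_s(t)=c$, and choose $u$ as above with $u(q)=r$. Put $v=u*\{p\mapsto t\}$ and $h=\{p\mapsto t,\,y\mapsto s\}$. Then $v(y)=c$. By (L), the observation at $p$ has no effect at $q$. Together with (C), this gives $v(q)=r$ and $(u*h)(q)=r$. For the same reason, $(v*h)(q)=\phi(c,s,r)$. Thus (13) follows from (O).

Every interval $(s,\gamma_s(s))$ contains a rational number. So there are a rational $c$ and an uncountable set $S\subseteq\mathbb R$ with $s<c<\gamma_s(s)$ for all $s\in S$. Only countably many points of $S$ are isolated from the right. Hence some $r\in S$ is the limit of a strictly decreasing sequence $s_n\in S$. By (13) and continuity,
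$$\phi(c,r,r)=\lim_n\phi(c,s_n,r)=r.$$
This contradicts $\phi(c,r,r)<r$.

(iii)⇒(ii). Identify equivalent points and treat each comparability class separately. We may thus assume that $X$ is a chain.

Split $X\setminus P$ into *cells*, each consisting of the points with a given set of data points below them. On a cell $J$, the contour bounds $a\le b$ of $f$ and $\alpha\le\beta$ of $u|_P$ are constant. Define $v=u*f$ to be $f$ on $P$, and define it on $J$ as follows.

If $\alpha=\beta$, then $J$ is a single point, and we put $v=(a+b)/2$ there. If $\alpha<\beta$, put $v=\psi\circ u$, where $\psi$ is affine, $\psi(\alpha)=a$ if $\alpha$ is finite, and $\psi(\beta)=b$ if $\beta$ is finite. If exactly one of $\alpha,\beta$ is infinite, $\psi$ has slope $1$. If both are infinite, $\psi$ is the identity. Axioms (C), (L), (M) and the preservation of boundedness are immediate, and $a\le v\le b$ on $J$.

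We check strict increase. If $J$ has at least two points, then $\alpha<\beta$, and $a<b$ by gap-safety. So $\psi$ has positive slope.

Next let $x\in J$ and $x\prec p\in P$. We claim that $v(x)<f(p)$, which is clear unless $v(x)=b$. In that case $a=b$ or $u(x)=\beta$. If $a=b$, gap-safety gives $v(x)=a<f(p)$. If $u(x)=\beta$, then $\beta<u(p)$, so some $p'\in P$ satisfies $x\prec p'\prec p$. Then $b\le f(p')<f(p)$. The case $p\prec x$ is symmetric. Points in different cells are separated by a point of $P$, so $v$ is a utility.

To prove (O), let $h\supseteq f$ have domain $Q$, and let $x\notin Q$ lie in the $P$-cell $J$. Denote the contour bounds at $x$ of $u|_Q$ by $\alpha',\beta'$, and those of $v|_Q$ by $\alpha'',\beta''$. Every point of $Q\setminus J$ below $x$ is $\preceq$ some point of $P$ below $x$, and dually.

If $J=\{x\}$, then $(\alpha',\beta')=(\alpha,\beta)$, while $h$ and $v|_Q$ both have contour bounds $a,b$ at $x$. Hence $(u*h)(x)=v(x)=(v*h)(x)$.

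Otherwise $\psi$ has positive slope, and
$$(\alpha'',\,v(x),\,\beta'')=(\psi(\alpha'),\,\psi(u(x)),\,\psi(\beta')),$$
where $\psi(\pm\infty)=\pm\infty$. If $\alpha',\beta'$ are finite, both updates take the same convex combination of the contour bounds of $h$. If exactly one is infinite, $\psi$ has slope $1$, so both updates differ by the same amount from the finite bound of $h$. If both are infinite, $\psi$ is the identity. In all cases $(v*h)(x)=(u*h)(x)$. ∎

*Proof of Proposition 3.* Suppose that such a rule exists. In a coordinate plane take
$$r=(-3,3),\quad p=(0,0),\quad s=(3,-3),\quad x=(1,1),\quad y=(4,2).$$
The only strict relations among these points are $p\prec x\prec y$, $p\prec y$, and $s\prec y$. Let $f=\{r\mapsto-1,\,s\mapsto1\}$. By (L′), the number $t=(u*f)(p)$ is the same for all priors $u$ vanishing at $r,p,s$. Changing the signs of all arguments and values preserves the axioms and $f$, and replaces $t$ by $-t$. So we may assume $t\le0$.

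Let $h=f\cup\{p\mapsto1\}$. By (L′), the number $c=(w*h)(x)$ is the same for all priors $w$ taking the values $-1,t,1,1$ at $r,p,s,x$, respectively. Since $x\succ p$, we have $c>1$.

Choose a prior $u$ vanishing at $r,p,s$ with $0<u(y)<c-1$, and put $v=u*f$. Then $v(y)>v(s)=1$. So there is a prior $w$ as above that agrees with $v$ at $r,p,s,y$. By (L′) and (O),
$$c<(w*h)(y)=(v*h)(y)=(u*h)(y).$$
But $h\le u+1$ on the domain of $h$. Hence (M) and (C) give $(u*h)(y)\le u(y)+1<c$, a contradiction. ∎
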